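\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{theoremi}[theorem]{Theorem (informal)}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Imitation Learning with Known Transitions\\ Is Nearly Linear in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
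\noindent We determine, up to logarithmic factors, the minimax expected suboptimality of imitation learning in an episodic Markov decision process with known transitions. For state space $\cS$, horizon $H$ and $N$ demonstrations from a deterministic expert, Rajaraman, Yang, Jiao and Ramchandran (2020) placed this quantity between $|\cS|H/N$ and $|\cS|H^{3/2}/N$. We prove an upper bound of $O(|\cS|H\log^3(H)/N)$. For an arbitrary stochastic expert, where their bound is $O(|\cS|H^2\log(N)/N)$, we prove $O(|\cS|H(\log^3H+\log N)/N)$. Neither bound depends on the number of actions. The known $H^{3/2}/N$ lower bound, which holds with constant probability, therefore describes fluctuations that can be made to cancel in expectation. When the expert is deterministic and optimal, we obtain the nearly linear rate with high probability as well. Finally, for unknown transitions, we remove the factor $\log N$ from the guarantee for stochastic experts, which settles that rate up to constants.
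\end{abstract}

\tableofcontents

\section{Introduction}

In imitation learning (IL), an agent watches an expert act in a Markov decision process (MDP) and must then do about as well as the expert, under a reward that it never sees. The central difficulty is error compounding. One wrong action can cost the agent the rest of the episode, so small errors at each of $H$ steps can add up to a loss that scales as $H^2$ \citep{RB10}.

\citet{R20} posed this as a minimax problem for tabular MDPs with state space $\cS$, action space $\cA$ and rewards in $[0,1]$. Writing $J(\pi)$ for the expected total reward of a policy $\pi$, they compare a learner $\hpi$ with the expert $\pi^*$ through the \emph{expected suboptimality}
\begin{equation}\label{eq:crit}
J(\pi^*)-\E[J(\hpi)].
\end{equation}
They consider three settings.
\begin{enumerate}
\item[(a)] \textbf{No-interaction:} the learner sees only $N$ independent expert trajectories.
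\item[(b)] \textbf{Known-transition:} it also knows the transitions and the initial distribution.
\item[(c)] \textbf{Active:} it runs $N$ episodes itself and may query the expert along the way.
\end{enumerate}
In (a) and (c) they show that quadratic growth in $H$ is unavoidable. In (b), their algorithm \textsc{Mimic-MD} achieves $|\cS|H^{3/2}/N$ for deterministic experts. Their lower bound there is $|\cS|H/N$, and they leave the gap open.

\citet{R21} later showed that every learner in (b) falls short of the expert by order $H^{3/2}/N$ \emph{with constant probability} on some instance. That result does not give a lower bound on \eqref{eq:crit}, because $J(\pi^*)-J(\hpi)$ can be negative. It also does not apply to optimal experts. We ask:
\begin{center}
\textbf{Once the transitions are known, must errors compound on average?}
\end{center}

\subsection{Main results}

Up to logarithmic factors the answer is no, for every tabular MDP and every expert.

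\begin{theoremi}[Formal version: Theorem~\ref{thm:main}]
In the known-transition setting, there is a learner with expected suboptimality $\lesssim|\cS|H\log^3(H)/N$ for deterministic experts, and one with expected suboptimality $\lesssim|\cS|H(\log^3H+\log N)/N$ for arbitrary experts.
\end{theoremi}

Ignoring logarithms, this improves the previous $1/N$ rates by a factor $\sqrt H$ for deterministic experts and by a factor $H$ for stochastic experts. It matches the lower bound in $|\cS|$, $H$ and $N$ simultaneously.

The quantity \eqref{eq:crit} is a bias. We therefore look for an estimate of the expert's occupancy measure that is exactly unbiased and lies very close to the occupancy measure of \emph{some} policy, even if it is much further from the expert's. Closeness is certified by a chaining argument over optimal value functions. The same argument removes the fluctuations when the expert is optimal.

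\begin{theoremi}[Formal version: Theorem~\ref{thm:opt}]
In the known-transition setting with a deterministic optimal expert, there is a learner whose suboptimality is $\widetilde O(|\cS|H/N)$ with high probability.
\end{theoremi}

\citet{R21} obtained such gains from optimality for special MDPs with three or four states. Our last result sharpens the guarantee of \citet{R20} for unknown transitions.

\begin{theoremi}[Formal version: Theorem~\ref{thm:emp}]
In the no-interaction setting, playing the expert's empirical policy has expected suboptimality at most $2|\cS|H^2/N$, for every stochastic expert.
\end{theoremi}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llccc}
\toprule
Expert & Setting & Earlier upper bound & This paper & Lower bound\\
\midrule
Det. & Known-transition & $\frac{|\cS|H^{3/2}}N$ & $\frac{|\cS|H\log^3H}N$ & $\frac{|\cS|H}N$\\
Stoch. & Known-transition & $\frac{|\cS|H^2\log N}N$ & $\frac{|\cS|H(\log^3H+\log N)}N$ & $\frac{|\cS|H}N$\\
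Stoch. & No-interaction, active & $\frac{|\cS|H^2\log N}N$ & $\frac{|\cS|H^2}N$ & $\frac{|\cS|H^2}N$\\
\bottomrule
\end{tabular}
\caption{Expected suboptimality, up to constants and truncation at $H$. The earlier upper bounds and the lower bounds are due to \citet{R20}.}
\end{table}

\section{Related Work}

Matching occupancy measures in a known model goes back to \citet{AN04} and \citet{SBS08}. The closest works to ours are \citet{R20,R21}. From the first we take the practice of copying the expert where its behavior is known, and the expert table used to analyze stochastic experts. The second proves the rate $H\log(H)/N$ when $|\cS|=2$. For optimal experts it gives $\widetilde O(H/N)$ on one four-state MDP and $\widetilde O(1/N)$ on three-state MDPs with terminal rewards. The aim of making the learner nearly unbiased appears there for these special cases.

\citet{Sw22} and \citet{Xu23} carry the $H^{3/2}/N$ rate over to function approximation and to learning with environment interaction. \citet{Xu22} obtain better horizon dependence on a structured class of MDPs. \citet{FBM24} show that behavior cloning is linear in $H$ for deterministic experts whose policy class shares parameters across time; for the non-stationary tabular class their bound is quadratic. \citet{J25} prove fast rates for optimal demonstrators in contextual bandits with a finite reward class, and \citet{Z26} prove fast rates for a regularized imitation gap.

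Several of our tools are borrowed. The estimator \eqref{eq:Z} is a control variate of the advantage-sum or doubly robust type \citep{Zi06,JL16}. Controlling a potential by exchanging the order of play is standard in online learning \citep{B56,AABR09}, and so is combining chaining with exponential weights \citep{CL99,GG15}. Lemma~\ref{lem:mgf}(a) uses the energy inequality for martingales \citep{G73}.

\section{Preliminaries}

The sets $\cS$ and $\cA$ are finite. An episode starts at $s_1\sim\rho$ and moves by $s_{t+1}\sim P_t(\cdot|s_t,a_t)$. The expert and the learner's output are Markov policies, possibly non-stationary and stochastic. The dataset $D$ consists of $N$ independent rollouts of $\pi^*$. Logarithms are natural, and $\lesssim$ hides universal constants.

We work with vectors indexed by $(t,s,a)\in[H]\times\cS\times\cA$, and write $x_t(s)=\sum_ax_t(s,a)$. Absolute values and inequalities between vectors are coordinatewise. A \emph{reward} is a vector with entries in $[0,1]$, and the true reward is $\mathbf r$. For a trajectory $\tau$, let $e=e(\tau)$ be the vector $e_t(s,a)=\one\{s_t=s,a_t=a\}$. The occupancy measure of $\pi$ is $d^\pi=\E_\pi[e]$, so that $J(\pi)=\ip{\mathbf r}{d^\pi}$.

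A \emph{flow} is a real vector $x$, possibly with negative entries, such that
\[
x_1(s)=\rho(s),\qquad x_{t+1}(s')=\sum\nolimits_{s,a}x_t(s,a)P_t(s'|s,a)\quad(t<H).
\]
The nonnegative flows are exactly the occupancy measures of Markov policies.

For functions $w_1,\dots,w_H$ on $\cS$, with $w_{H+1}=0$, put
\[
P_tw_{t+1}(s,a)=\sum\nolimits_{s'}P_t(s'|s,a)w_{t+1}(s'),\qquad(\partial w)_t(s,a)=w_t(s)-P_tw_{t+1}(s,a).
\]
Every flow satisfies $\ip{\partial w}x=\sum_s\rho(s)w_1(s)$, by telescoping. Let $V^r$ be the optimal value function of a reward $r$, and let $g^r=\partial V^r-r\ge0$ be its vector of action gaps. Then for every flow $x$,
\begin{equation}\label{eq:gap}
\ip{g^r}x=\max_\pi\ip r{d^\pi}-\ip rx .
\end{equation}

\section{No-interaction setting}

The algorithm \textsc{Mimic-Emp} of \citet{R20} plays the empirical distribution of the expert's actions at each pair $(t,s)$ that occurs in $D$. Elsewhere it plays uniformly.

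\begin{theorem}\label{thm:emp}
For every MDP, every expert and every $N\ge1$, \textsc{Mimic-Emp} satisfies
\[
J(\pi^*)-\E[J(\hpi)]\le\min\{H,\ 2|\cS|H^2/N\}.
\]
\end{theorem}
\begin{proof}[Proof Sketch]
One must bound the probability that the learner reaches $(t,s)$ while the dataset misses it. These events are dependent, and bounding their intersection by the less likely one costs $\log N$. We instead continue the dataset until its first visit to $(t,s)$ and apply a renewal argument to the waiting time. The proof is in Appendix~\ref{app:emp}.
\end{proof}

\section{Known-transition setting}

From now on $H\ge2$ and $k=\lceil\log_2H\rceil$. The case $H=1$ is covered by Theorem~\ref{thm:emp}.

\begin{theorem}\label{thm:main}
Let $\hpi$ be the output of \textsc{Mimic-Flow} (Algorithm~\ref{alg}), with inputs prepared as in Section~\ref{sec:alg}. On every MDP the following hold.
\begin{enumerate}
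\item[(a)] If the expert is deterministic, then $\displaystyle J(\pi^*)-\E[J(\hpi)]\lesssim\frac{|\cS|H\log^3H}N$.
\item[(b)] For an arbitrary expert, $\displaystyle J(\pi^*)-\E[J(\hpi)]\lesssim\frac{|\cS|H(\log^3H+\log N)}N$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
Let $x$ be a random flow with mean $d^{\pi^*}$. By \eqref{eq:gap} and duality, rounding $x$ to a policy loses at most $\max_r(-\ip{g^r}x)$. So we need an unbiased flow that is nearly nonnegative when tested against gap vectors. We build it one trajectory at a time, choosing each estimator so that a soft version of this maximum stays small in expectation.

To accuracy of order $\ell$, an optimal value function is determined by its values at every $\ell$-th step, which are $|\cS|H/\ell$ numbers. Since gaps are nonnegative, their mean controls their variance, and each such number costs only $\widetilde O(\ell/N)$. Each of the $k$ dyadic scales therefore costs $\widetilde O(|\cS|H/N)$. The proof is in Appendix~\ref{app:main}.
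\end{proof}

\subsection{Unbiased flows}

Fix a set $\cU\subseteq[H]\times\cS$. It will hold the pairs at which the expert was rarely or never seen. Write $\|x\|_\cU=\sum_{(t,s)\in\cU}\sum_a|x_t(s,a)|$. A \emph{partial policy} $\kappa$ specifies an action distribution $\kappa_t(\cdot|s)$ for each $(t,s)\notin\cU$.

Let $\Pi(\kappa)$ be the set of history-dependent policies that play $\kappa_t(\cdot|s_t)$ at every history $h_t=(s_1,a_1,\dots,s_t)$ with $(t,s_t)\notin\cU$. The expectations $\E_\pi[\,\cdot\,|h_t]$ and $\E_\pi[\,\cdot\,|h_t,a_t]$ refer to continuing the episode with $\pi$, so they are defined at all histories. For $\pi\in\Pi(\kappa)$, define
\begin{equation}\label{eq:Z}
Z^\pi(\tau)=d^\pi+\sum_{t:\,(t,s_t)\in\cU}\Big(\E_\pi[e\,|\,h_t,a_t]-\E_\pi[e\,|\,h_t]\Big).
\end{equation}
Let $\cZ(\kappa)$ be the convex hull of the maps $Z^\pi$. Each member of $\cZ(\kappa)$ outputs a flow and is unbiased under \emph{every} policy in $\Pi(\kappa)$ (Lemma~\ref{lem:Z}). The learner is therefore free to choose among them.

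\subsection{A multiscale potential}\label{sec:pot}

An integer interval $I=[t_0,t_2]$ has \emph{steps} $t_0,\dots,t_2-1$ and length $|I|=t_2-t_0$. Starting from $[1,H+1]$, split every interval of length at least $2$ into $[t_0,t_1]$ and $[t_1,t_2]$, where $t_1=\lfloor(t_0+t_2)/2\rfloor$. This gives a binary tree of depth at most $k$. Let $\cI$ be its set of internal nodes. Then $|\cI|<H$ and $\sum_{I\in\cI}|I|\le kH$.

\begin{definition}[Profile]
Let $\Gamma=\{0,\frac1H,\frac2H,\dots,H\}^{\cS}$. A profile on $I=[t_0,t_2]$ is a sequence $v=(v_{t_0},\dots,v_{t_2})$ in $\Gamma$, with $v_{H+1}=0$ if $t_2=H+1$, such that
\[
\big|v_t(s)-\max\nolimits_aP_tv_{t+1}(s,a)\big|\le2\qquad\text{for all $s$ and all steps $t$ of $I$.}
\]
Its gap vector is
\[
G^v_t(s,a)=\big(v_t(s)-P_tv_{t+1}(s,a)-2\cdot\one\{(t,s)\notin\cU\}\big)_+
\]
on the steps of $I$, and zero on other steps. A profile on $[1,H+1]$ is called full.
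\end{definition}

For a full profile $v$ and $I\in\cI$, let $v[I]=(v_{t_0},v_{t_1},v_{t_2})$. For a distribution $\mu$ on full profiles, let $\mu_I$ be the law of $v[I]$ and $\mathsf H(\mu_I)$ its Shannon entropy. Given \emph{caps} $q_t(s,a)\ge0$ for $(t,s)\notin\cU$, define $\Psi=\Phi+\Xi$, where
\begin{align*}
\Phi(x)&=\max_\mu\Big\{-\E_{v\sim\mu}\ip{G^v}x+\sum_{I\in\cI}\alpha_I\mathsf H(\mu_I)\Big\},\qquad\alpha_I=160k|I|,\\
\Xi(x)&=60\sum_{(t,s)\notin\cU}\ \sum_{a:\,q_t(s,a)>0}q_t(s,a)\exp\Big(-\frac{x_t(s,a)}{20\,q_t(s,a)}\Big).
\end{align*}
Both functions are convex and continuous. The first controls large gaps, and the second controls negative mass on individual actions.

\subsection{The algorithm}\label{sec:alg}

\begin{algorithm}[h]
\caption{\textsc{Mimic-Flow}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a set $\cU$, caps $q$, partial policies $\kappa^1,\dots,\kappa^n\le q$, trajectories $\tau^1,\dots,\tau^n$.
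\State $X^0=0$.
\For{$i=1,\dots,n$}
\State By a fixed rule depending only on $(\cU,q,X^{i-1},\kappa^i)$, choose $Z^i\in\cZ(\kappa^i)$ with
\begin{equation}\label{eq:step}
\E_\pi\Big[\Psi\big(X^{i-1}+Z^i(\tau)\big)+\tfrac1H\|Z^i(\tau)\|_\cU\Big]\le\Psi(X^{i-1})+3\|d^\pi\|_\cU\quad\text{for all }\pi\in\Pi(\kappa^i).
\end{equation}
\State $X^i=X^{i-1}+Z^i(\tau^i)$.
\EndFor
\State \textbf{Return} a Markov policy $\hpi$ minimizing $\sum_{(t,s)\notin\cU}\sum_a\big(X^n_t(s,a)/n-d^{\hpi}_t(s,a)\big)_+$.
\end{algorithmic}
\end{algorithm}

Here $\kappa\le q$ means $\kappa_t(a|s)\le q_t(s,a)$ for all $(t,s)\notin\cU$ and all $a$. Lemma~\ref{lem:step} shows that \eqref{eq:step} is always feasible. To prepare the inputs we may assume $N\ge12$, since otherwise every policy satisfies Theorem~\ref{thm:main}.

\paragraph{Deterministic expert.} Let $n=\lfloor N/2\rfloor$. Take $n$ trajectories as a set $D_0$, and $n$ others as $\tau^1,\dots,\tau^n$. Let $\cU$ consist of the pairs not visited in $D_0$. At every other pair, let $q$ and all the $\kappa^i$ be the point mass on the observed action.

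\paragraph{Stochastic expert.} Let $n=\lfloor N/12\rfloor$ and $L=\lceil96\log(4NH)\rceil$. Take $4n$ trajectories as $D_0$, and $8n$ others as $D_1=(\tau^1,\dots,\tau^{8n})$. Let $m_{t,s}$ be the number of visits to $(t,s)$ in $D_0$, and let $\cU=\{(t,s):m_{t,s}<L\}$. For each $(t,s)\notin\cU$:
\begin{itemize}
\item form an \emph{urn}, the multiset of the first $m_{t,s}$ actions played at $(t,s)$ in $D_1$;
\item let $q_t(s,a)$ be twice the fraction of the urn equal to $a$;
\item let $\kappa^i_t(\cdot|s)$ be the law of a uniform draw from the urn after removing the actions played at $(t,s)$ in $\tau^1,\dots,\tau^{i-1}$.
\end{itemize}
The preparation \emph{fails} if some $(t,s)\notin\cU$ has fewer than $m_{t,s}$ visits in $D_1$, or more than $m_{t,s}/2$ visits in $\tau^1,\dots,\tau^n$. In that case the learner returns any policy. Otherwise $\kappa^i\le q$ for $i\le n$, and it runs Algorithm~\ref{alg}.

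\begin{remark}
The learner does not depend on $\mathbf r$. Taking $\mathbf r=\one\{d^{\pi^*}>\E[d^{\hpi}]\}$ shows that the bounds of Theorem~\ref{thm:main} also hold for $\sum_t\mathsf{TV}(d_t^{\pi^*},\E[d_t^{\hpi}])$.
\end{remark}

\begin{remark}
The result is statistical. Condition \eqref{eq:step} is a convex feasibility problem of exponential size, whereas \textsc{Mimic-MD} runs in polynomial time \citep{R21}. Also, the bound $H\sqrt{|\cS|/N}$ for \textsc{Mimic-MD} remains smaller than ours in the range $N\lesssim|\cS|\log^6H$.
\end{remark}

\subsection{Optimal expert}

Suppose that $\pi^*$ maximizes $J$. Let $\mathcal C(D)$ be the set of rewards $r$ for which $g^r$ vanishes on every triple $(t,s,a)$ occurring in $D$. Consider the learner
\begin{equation}\label{eq:optlearner}
\hpi\in\operatorname*{arg\,min}_\pi\ \max_{r\in\mathcal C(D)}\ip{g^r}{d^\pi}.
\end{equation}
This is an instance of the minimax template of \citet{R21}.

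\begin{theorem}\label{thm:opt}
Let the expert be deterministic and optimal, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the policy \eqref{eq:optlearner} satisfies
\[
J(\pi^*)-J(\hpi)\lesssim\frac{H\log^2(H)\,\big(|\cS|\log H+\log(1/\delta)\big)}N.
\]
\end{theorem}

The proof is in Appendix~\ref{app:opt}. If the expert is optimal but stochastic, the suboptimality is still nonnegative. Theorem~\ref{thm:main}(b) and Markov's inequality then bound it by $\widetilde O(|\cS|H/(\delta N))$ with probability $1-\delta$.

\section{Lower bounds}

The matching lower bounds are already known. Let $|\cS|\ge3$ and $|\cA|\ge2$. \citet[Section 6]{R20} prove that the worst-case expected suboptimality of every learner is $\gtrsim\min\{H,|\cS|H^2/N\}$ in the no-interaction and active settings. In the known-transition setting they prove that it is $\gtrsim\min\{H,|\cS|H/N\}$. The experts in their instances are deterministic and optimal. Hence Theorem~\ref{thm:emp} is tight up to a constant, and Theorems~\ref{thm:main} and~\ref{thm:opt} are tight up to logarithmic factors.

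\begin{remark}
\citet{R21} prove that for $H\ge2$ and $N\ge6H$, every known-transition learner has a three-state instance with $\Pr[J(\pi^*)-J(\hpi)\ge cH^{3/2}/N]\ge c'$, where $c,c'>0$ are constants. So Theorem~\ref{thm:main} cannot be strengthened to a high-probability bound or to a bound on $\E|J(\pi^*)-J(\hpi)|$. For the same reason, optimality cannot be dropped from Theorem~\ref{thm:opt}. On those instances, for large $H$, \textsc{Mimic-Flow} sometimes trails the expert and sometimes beats it, and the two effects nearly cancel.
\end{remark}

\section{Conclusion}

For both deterministic and stochastic experts, the minimax expected suboptimality of tabular IL is $\Theta(\min\{H,|\cS|H^2/N\})$ when the transitions are unknown and $\widetilde\Theta(\min\{H,|\cS|H/N\})$ when they are known. We do not know whether the logarithmic factors in the second rate are necessary, or whether that rate can be attained in polynomial time.

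\begin{thebibliography}{99}\small
\bibitem[Abbeel and Ng(2004)]{AN04} P.~Abbeel and A.~Ng. Apprenticeship learning via inverse reinforcement learning. \emph{ICML}, 2004.
\bibitem[Abernethy et~al.(2009)]{AABR09} J.~Abernethy, A.~Agarwal, P.~Bartlett and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. \emph{COLT}, 2009.
\bibitem[Blackwell(1956)]{B56} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 1956.
\bibitem[Cesa-Bianchi and Lugosi(1999)]{CL99} N.~Cesa-Bianchi and G.~Lugosi. On prediction of individual sequences. \emph{Ann. Statist.}, 1999.
\bibitem[Foster et~al.(2024)]{FBM24} D.~Foster, A.~Block and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
\bibitem[Gaillard and Gerchinovitz(2015)]{GG15} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.
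\bibitem[Garsia(1973)]{G73} A.~Garsia. \emph{Martingale Inequalities}. Benjamin, 1973.
\bibitem[Jiang and Li(2016)]{JL16} N.~Jiang and L.~Li. Doubly robust off-policy value evaluation for reinforcement learning. \emph{ICML}, 2016.
\bibitem[Joshi et~al.(2025)]{J25} N.~Joshi, G.~Li, S.~Bhandari, S.~Kasiviswanathan, C.~Ma and N.~Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
\bibitem[Rajaraman et~al.(2020)]{R20} N.~Rajaraman, L.~F. Yang, J.~Jiao and K.~Ramchandran. Toward the fundamental limits of imitation learning. \emph{NeurIPS}, 2020. Section numbers refer to arXiv:2009.05990.
\bibitem[Rajaraman et~al.(2021)]{R21} N.~Rajaraman, Y.~Han, L.~F. Yang, K.~Ramchandran and J.~Jiao. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948, 2021.
\bibitem[Ross and Bagnell(2010)]{RB10} S.~Ross and J.~A. Bagnell. Efficient reductions for imitation learning. \emph{AISTATS}, 2010.
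\bibitem[Swamy et~al.(2022)]{Sw22} G.~Swamy, N.~Rajaraman et al. Minimax optimal online imitation learning via replay estimation. \emph{NeurIPS}, 2022.
\bibitem[Syed et~al.(2008)]{SBS08} U.~Syed, M.~Bowling and R.~Schapire. Apprenticeship learning using linear programming. \emph{ICML}, 2008.
\bibitem[Xu et~al.(2022)]{Xu22} T.~Xu, Z.~Li, Y.~Yu and Z.-Q. Luo. Understanding adversarial imitation learning in small sample regime: A stage-coupled analysis. arXiv:2208.01899, 2022.
\bibitem[Xu et~al.(2023)]{Xu23} T.~Xu, Z.~Li, Y.~Yu and Z.-Q. Luo. Provably efficient adversarial imitation learning with unknown transitions. \emph{UAI}, 2023.
\bibitem[Zhou et~al.(2026)]{Z26} H.~Zhou, S.~Li, A.~Braverman and W.~Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.
\bibitem[Zinkevich et~al.(2006)]{Zi06} M.~Zinkevich, M.~Bowling, N.~Bard, M.~Kan and D.~Billings. Optimal unbiased estimators for evaluating agent performance. \emph{AAAI}, 2006.
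\end{thebibliography}

\appendix
\section{Proofs of the theorems}

Lemmas stated here without proof are proved in Appendix~\ref{app:b}.

Following \citet{R20}, an \emph{expert table} holds, for each $(t,s)$, an infinite list of draws from $\pi^*_t(\cdot|s)$, all independent. Generate episodes one after another, with fresh randomness for the states, and play the first unused entry of the list at each visit. The resulting trajectories are independent rollouts of $\pi^*$.

\subsection{No-interaction setting: proof of Theorem~\ref{thm:emp}}\label{app:emp}

Generate infinitely many episodes from an expert table, and let $D$ be the first $N$. Let $\pi^i$ be the deterministic policy that plays, at each pair, the first entry unused at the start of episode $i$. \citet[Appendices A.2 and B.3]{R20} call $\pi^1$ the policy $\pi^{\mathrm{orc-first}}$, and prove that \textsc{Mimic-Emp} satisfies
\begin{equation}\label{eq:cited}
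J(\pi^*)-\E[J(\hpi)]\le H\sum_{t,s}\E\big[d_t^{\pi^1}(s)\,\one\{(t,s)\text{ is not visited in }D\}\big].
\end{equation}
We show that each summand is at most $2/N$.

Fix $(t,s)$. Put $u_i=d_t^{\pi^i}(s)$ and $p=d_t^{\pi^*}(s)=\E[u_1]$. If $p=0$ the summand is zero, so assume $p>0$. Let $T$ be the first episode that visits $(t,s)$. It is geometric with parameter $p$, so $\E[T^2]\le2/p^2$. Let $\Lambda=\sum_iu_i\one\{T\ge i\}$.

Let $\mathcal G_i$ be generated by the whole table and the first $i-1$ episodes. Then $\Pr[T=i\,|\,\mathcal G_i]=u_i\one\{T\ge i\}$, and hence $\E[\sum_{j\ge i}u_j\one\{T\ge j\}\,|\,\mathcal G_i]\le1$. It follows that $\E[\Lambda]\le1$ and
\[
\E[\Lambda^2]\le2\,\E\Big[\sum_iu_i\one\{T\ge i\}\sum_{j\ge i}u_j\one\{T\ge j\}\Big]\le2.
\]
Given only the first $i-1$ episodes, the unused entries form a fresh expert table. Therefore $\E[u_i(T-i)\one\{T\ge i\}]=(1-p)^{i-1}\E[u_1(T-1)]$. Summing over $i$ and using Cauchy--Schwarz,
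\[
\frac{\E[u_1(T-1)]}p=\E\Big[\sum_{i\le T}u_i(T-i)\Big]\le\E[T\Lambda]\le\frac2p.
\]
So $\E[u_1\one\{T>N\}]\le\E[u_1(T-1)]/N\le2/N$. With \eqref{eq:cited} and the trivial bound $H$, this proves the theorem. \qed

\subsection{Known-transition setting: proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Estimators, profiles and the potential}

\begin{lemma}\label{lem:Z}
Let $Z\in\cZ(\kappa)$ and $\pi\in\Pi(\kappa)$.
\begin{enumerate}
\item[(a)] For every $\tau$, the vector $z=Z(\tau)$ is a flow, and $z_t(s,a)=\kappa_t(a|s)z_t(s)$ for $(t,s)\notin\cU$.
\item[(b)] $\E_\pi[Z(\tau)]=d^\pi$.
\item[(c)] $\E_\pi\|Z^\pi(\tau)\|_\cU\le3H\|d^\pi\|_\cU$.
\end{enumerate}
\end{lemma}

\begin{definition}
A vector $f$ is $\gamma$-tame if $f=\phi+\partial w$ for some $\phi$ and $w$ with $\sum_t\|\phi_t\|_\infty\le\gamma$ and $\max_t\|w_t\|_\infty\le\gamma$.
\end{definition}

\begin{lemma}\label{lem:mgf}
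Let $f$ be $\gamma$-tame, $|\lambda|\le1/(4\gamma)$ and $\pi\in\Pi(\kappa)$. Then
\begin{enumerate}
\item[(a)] $\E_\pi\exp\big(\lambda\ip f{Z^\pi(\tau)}\big)\le1+\lambda\ip f{d^\pi}+20\gamma\lambda^2\ip{|f|}{d^\pi}$;
\item[(b)] $\E_\pi\exp\big(\lambda\ip fe-4\gamma\lambda^2\ip{|f|}e\big)\le1+\lambda\ip f{d^\pi}$.
\end{enumerate}
\end{lemma}

The next two lemmas replace gap vectors by profiles, and split each profile into tame pieces that have few parameters.

\begin{lemma}\label{lem:round}
For every reward $r$ that vanishes on $\cU$, there is a full profile $v$ with $|g^r-G^v|\le1/H$ on $\cU$ and $0\le g^r-G^v\le3$ off $\cU$.
\end{lemma}

\begin{lemma}[Chaining]\label{lem:chain}
Fix a vector $d\ge0$. There are vectors $f_I^v$, indexed by $I\in\cI$ and full profiles $v$, with the following properties.
\begin{enumerate}
\item[(a)] $G^v=\sum_{I\in\cI}f_I^v$, and $f_I^v$ depends on $v$ only through $v[I]$.
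\item[(b)] $f_I^v$ is $4|I|$-tame.
\item[(c)] For each $v$ there are full profiles $v^{(1)},\dots,v^{(k)}$ such that $\sum_I|f_I^v|\le2\sum_jG^{v^{(j)}}$ and $\ip{G^{v^{(j)}}}d\le\ip{G^v}d$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ent}
Let $\mu$ attain the maximum defining $\Phi(x)$. For every family $(f_I^v)$ satisfying Lemma~\ref{lem:chain}(a) and every vector $z$,
\[
\Phi(x+z)\le\Phi(x)+\sum_{I\in\cI}\alpha_I\log\E_{v\sim\mu}\exp\big(-\ip{f_I^v}z/\alpha_I\big).
\]
\end{lemma}

\subsubsection{Feasibility of one step}

The decomposition in Lemma~\ref{lem:chain} depends on $d$, which will be the expert's occupancy measure. The learner does not need to know it. The decomposition does not appear in $\Phi$, and we use it only after exchanging the order of play.

\begin{lemma}\label{lem:step}
For every vector $x$ and every $\kappa\le q$, there is $Z\in\cZ(\kappa)$ such that, for all $\pi\in\Pi(\kappa)$,
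\[
\mathcal L(Z,\pi):=\E_\pi\Big[\Psi(x+Z(\tau))-\Psi(x)+\tfrac1H\|Z(\tau)\|_\cU-3\|e(\tau)\|_\cU\Big]\le0.
\]
Since $\E_\pi\|e\|_\cU=\|d^\pi\|_\cU$, this is condition \eqref{eq:step}.
\end{lemma}
\begin{proof}
The set $\Pi(\kappa)$ is a finite product of simplices, and $Z^\pi$ and the law of $\tau$ are continuous in $\pi$. So $\cZ(\kappa)$ is compact and convex, and the set of laws of $\tau$ is compact. The latter set is also convex. Indeed, a mixture of two such laws is generated by the policy that plays the mixture's conditional action distribution given the history, and this policy agrees with $\kappa$ off $\cU$. The function $\mathcal L$ is continuous, convex in $Z$ and linear in the law of $\tau$. By the minimax theorem, it suffices to prove $\mathcal L(Z^\pi,\pi)\le0$ for each $\pi\in\Pi(\kappa)$.

Fix $\pi$, and write $d=d^\pi$ and $z=Z^\pi(\tau)$. Take the decomposition of Lemma~\ref{lem:chain} for this $d$. Apply Lemma~\ref{lem:ent}, the inequality $\log y\le y-1$, and Lemma~\ref{lem:mgf}(a) with $\gamma=4|I|$ and $\lambda=-1/\alpha_I$. Since $80|I|/\alpha_I=1/(2k)$, we get
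\[
\E_\pi\Phi(x+z)-\Phi(x)\le\E_{v\sim\mu}\sum_{I\in\cI}\Big(-\ip{f_I^v}d+\frac1{2k}\ip{|f_I^v|}d\Big).
\]
The right side is at most $0$, because $\sum_I\ip{f_I^v}d=\ip{G^v}d$ and $\sum_I\ip{|f_I^v|}d\le2k\ip{G^v}d$.

Next, fix a term $(t,s,a)$ of $\Xi$. By Lemma~\ref{lem:Z}(a), adding $z$ multiplies this term by $\exp(\lambda z_t(s))$, where $\lambda=-\kappa_t(a|s)/(20q_t(s,a))\in[-\frac1{20},0]$. The indicator of the pair $(t,s)$ is $1$-tame, so Lemma~\ref{lem:mgf}(a) gives
\[
\E_\pi\exp(\lambda z_t(s))\le1+(\lambda+20\lambda^2)d_t(s)\le1.
\]
Thus $\E_\pi\Xi(x+z)\le\Xi(x)$. Finally, Lemma~\ref{lem:Z}(c) gives $\frac1H\E_\pi\|z\|_\cU\le3\|d\|_\cU$. Adding the three bounds proves $\mathcal L(Z^\pi,\pi)\le0$.
\end{proof}

\subsubsection{Analysis of \textsc{Mimic-Flow}}

The following bound allows the demonstrator to change between episodes. We need this for stochastic experts. Put $C_H=480k^2\log(H^2+1)+120\lesssim\log^3H$.

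\begin{lemma}\label{lem:core}
Fix $\cU$ and caps $q$ with $\sum_aq_t(s,a)\le2$ for all $(t,s)\notin\cU$. Let $(\mathcal F_i)$ be a filtration. Suppose that $\kappa^i\le q$ and $\pi^i\in\Pi(\kappa^i)$ are $\mathcal F_{i-1}$-measurable, and that $\tau^i$ is $\mathcal F_i$-measurable and is a rollout of $\pi^i$ given $\mathcal F_{i-1}$. Let $\bar d=\frac1n\sum_i\E[e(\tau^i)]$. Then the output of Algorithm~\ref{alg} satisfies
\[
\ip{\mathbf r}{\bar d}-\E[J(\hpi)]\le\frac{C_H|\cS|H}n+4\|\bar d\|_\cU.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:Z}, the vector $x=X^n/n$ is a flow with $\E[x]=\bar d$. Let $\mathcal R$ be the compact convex set of rewards that vanish on $\cU$. The last line of the algorithm minimizes $\max_{r\in\mathcal R}\ip r{x-d}$ over the polytope of nonnegative flows $d$. By the minimax theorem and \eqref{eq:gap}, the minimum equals
\[
\varepsilon:=\max_{r\in\mathcal R}\big(-\ip{g^r}x\big).
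\]
For $r\in\mathcal R$, take $v$ from Lemma~\ref{lem:round}. Then
\[
-\ip{g^r}{X^n}\le-\ip{G^v}{X^n}+3\sum_{(t,s)\notin\cU}\sum_a\big(-X^n_t(s,a)\big)_++\frac1H\|X^n\|_\cU.
\]
The first term is at most $\Phi(X^n)$, by taking $\mu$ to be a point mass. The second is at most $\Xi(X^n)$, because $\exp(y)\ge y_+$, and because $X^n_t(s,a)=0$ whenever $q_t(s,a)=0$ by Lemma~\ref{lem:Z}(a). Hence $n\varepsilon\le\Psi(X^n)+\frac1H\sum_i\|Z^i(\tau^i)\|_\cU$. Applying \eqref{eq:step} with $\pi=\pi^i$, conditionally on $\mathcal F_{i-1}$, and summing over $i$ gives
\[
\E[\varepsilon]\le\Psi(0)/n+3\|\bar d\|_\cU.
\]
Since $\mathsf H(\mu_I)\le3\log|\Gamma|=3|\cS|\log(H^2+1)$ and $\sum_I\alpha_I\le160k^2H$, and since $\Xi(0)\le120|\cS|H$, we have $\Psi(0)\le C_H|\cS|H$.

Let $r\in\mathcal R$ agree with $\mathbf r$ off $\cU$. Then $J(\hpi)\ge\ip r{d^{\hpi}}\ge\ip rx-\varepsilon$, and $\E\ip rx=\ip r{\bar d}\ge\ip{\mathbf r}{\bar d}-\|\bar d\|_\cU$. The claim follows.
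\end{proof}

\subsubsection{Deterministic expert}

Condition on $D_0$ and apply Lemma~\ref{lem:core} with $\pi^i=\pi^*$, so that $\bar d=d^{\pi^*}$. Averaging over $D_0$,
\[
\E\|d^{\pi^*}\|_\cU=\sum_{t,s}d_t^{\pi^*}(s)\big(1-d_t^{\pi^*}(s)\big)^n\le|\cS|H/n.
\]
The expected suboptimality is therefore at most $(C_H+4)|\cS|H/n$. This proves Theorem~\ref{thm:main}(a). \qed

\subsubsection{Stochastic expert}

Let $B$ be the event that the preparation in Section~\ref{sec:alg} fails.

\begin{lemma}\label{lem:counts}
$\Pr[B]\le|\cS|/N$ and $\E\|d^{\pi^*}\|_\cU\le|\cS|HL/(4n)$.
\end{lemma}

Conditioning on success would bias the data, so we analyze an ideal run that never fails. Condition on $D_0$ and generate $D_1$ from an expert table. For $(t,s)\notin\cU$, let the ideal urn be the multiset of the first $m_{t,s}$ entries of the list at $(t,s)$, whether or not $D_1$ reveals them all. Condition also on the ideal urns, and define $q$ and $\kappa^i$ from them. Each $q_t(s,\cdot)$ sums to $2$.

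Under this conditioning, the entries of each urn appear in uniformly random order, independently across urns. The lists on $\cU$ and the randomness of the states are unaffected. An episode visits each $(t,s)$ at most once. So, given $\tau^1,\dots,\tau^{i-1}$, and as long as no urn is empty, $\tau^i$ is a rollout of the policy that follows $\kappa^i$ off $\cU$ and $\pi^*$ on $\cU$.

The ideal run feeds $(\kappa^i,\tau^i)$ to Algorithm~\ref{alg} as long as every urn is at least half full at the start of episode $i$. This guarantees $\kappa^i\le q$. In any remaining rounds it feeds $\kappa^1$ and a fresh rollout of a fixed member of $\Pi(\kappa^1)$. The ideal run satisfies the hypotheses of Lemma~\ref{lem:core}. Outside $B$, it has the same inputs and the same output as the real run.

Now average the conclusion of Lemma~\ref{lem:core} over $D_0$ and the ideal urns. Let $\widetilde\pi$ be the ideal output. The quantities $\ip{\mathbf r}e$, $\|e\|_\cU$ and $J$ all lie in $[0,H]$, and the real $\tau^i$ are rollouts of $\pi^*$ independent of $\cU$. Therefore
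\begin{gather*}
\E\ip{\mathbf r}{\bar d}\ge J(\pi^*)-H\Pr[B],\qquad\E\|\bar d\|_\cU\le\E\|d^{\pi^*}\|_\cU+H\Pr[B],\\
\E[J(\hpi)]\ge\E[J(\widetilde\pi)]-H\Pr[B].
\end{gather*}
Together with Lemma~\ref{lem:counts}, these give
\[
J(\pi^*)-\E[J(\hpi)]\le\frac{(C_H+L)|\cS|H}n+\frac{6|\cS|H}N.
\]
This proves Theorem~\ref{thm:main}(b). \qed

\subsection{Optimal expert: proof of Theorem~\ref{thm:opt}}\label{app:opt}

Take $\cU=\emptyset$ and $\kappa=\pi^*$. Let $d=d^{\pi^*}$ and $\widehat d=\frac1N\sum_{\tau\in D}e(\tau)$. By optimality $\ip{g^{\mathbf r}}d=0$, so $\mathbf r\in\mathcal C(D)$ almost surely. By \eqref{eq:gap} and \eqref{eq:optlearner},
\begin{equation}\label{eq:red}
J(\pi^*)-J(\hpi)=\ip{g^{\mathbf r}}{d^{\hpi}}\le\max_{r\in\mathcal C(D)}\ip{g^r}d.
\end{equation}

Put $K=\log(4H|\Gamma|^3/\delta)$, and take the decomposition of Lemma~\ref{lem:chain} for $d$. There are at most $H|\Gamma|^3$ pairs $(I,v[I])$. For each of them, apply Lemma~\ref{lem:mgf}(b) to the $N$ independent trajectories, with $\gamma=4|I|$ and $\lambda=\pm1/(96k|I|)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
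\[
|\ip{f_I^v}{\widehat d-d}|\le\frac1{6k}\ip{|f_I^v|}{\widehat d}+\frac{96k|I|K}N\qquad\text{for all }I,v.
\]
Work on this event, and let $\Delta=\max_v\{|\ip{G^v}{\widehat d-d}|-\frac12\ip{G^v}d\}$, the maximum being over full profiles. The profiles in Lemma~\ref{lem:chain}(c) satisfy $\ip{G^{v^{(j)}}}{\widehat d}\le\frac32\ip{G^v}d+\Delta$. Summing the display over $I$ therefore gives
\[
|\ip{G^v}{\widehat d-d}|\le\tfrac12\ip{G^v}d+\tfrac13\Delta+96k^2HK/N\qquad\text{for all }v.
\]
Thus $\Delta\le144k^2HK/N$. In particular, $\ip{G^v}{\widehat d}=0$ implies $\ip{G^v}d\le288k^2HK/N$.

At a fixed time $t$, a set of states with expert probability greater than $K/N$ is missed by $D$ with probability at most $\exp(-K)$. Take a union bound over the $H2^{|\cS|}$ choices of time and set. With probability at least $1-\delta/2$, the unvisited states at every time have total expert probability at most $K/N$.

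Suppose that both events hold. Let $r\in\mathcal C(D)$, and take $v$ from Lemma~\ref{lem:round}, so that $0\le G^v\le g^r\le G^v+3$. Then $\ip{G^v}{\widehat d}=0$. Since the expert is deterministic, $g^r$ vanishes at the expert's action at every visited pair. Hence
\[
\ip{g^r}d\le\ip{G^v}d+3HK/N\le(288k^2+3)HK/N.
\]
Since $K\lesssim|\cS|\log H+\log(1/\delta)$, the theorem follows from \eqref{eq:red}. \qed

\section{Proofs of the lemmas}\label{app:b}

\subsection{Proof of Lemma~\ref{lem:Z}}

Parts (a) and (b) are preserved by convex combinations, so let $Z=Z^\sigma$ with $\sigma\in\Pi(\kappa)$.

(a) The vector $d^\sigma$ has both properties. Consider the $t$-th summand of \eqref{eq:Z}. It vanishes before time $t$. At time $t$ it is supported on the pair $(t,s_t)\in\cU$ and sums to zero over actions. Each of its two terms obeys the transition equations from time $t$ onward, and splits according to $\kappa$ at later pairs outside $\cU$. So adding the summand preserves both properties.

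(b) Write $\E_\sigma[e|h_0,a_0]=d^\sigma$. By telescoping,
\[
e(\tau)-Z^\sigma(\tau)=\sum_{t=1}^H\big(\E_\sigma[e|h_t]-\E_\sigma[e|h_{t-1},a_{t-1}]\big)+\sum_{t:\,(t,s_t)\notin\cU}\big(\E_\sigma[e|h_t,a_t]-\E_\sigma[e|h_t]\big).
\]
Under $\pi$, each term of the first sum has conditional mean zero, because $\pi$ and $\sigma$ face the same $\rho$ and $P$. So does each term of the second sum, because both policies play $\kappa$ off $\cU$.

(c) Each of the $2H$ conditional expectations in \eqref{eq:Z} is a nonnegative vector whose mean under $\pi$ is $d^\pi$. The triangle inequality gives $\E_\pi\|Z^\pi(\tau)\|_\cU\le(2H+1)\|d^\pi\|_\cU$. \qed

\subsection{Proof of Lemma~\ref{lem:mgf}}

All expectations are under $\pi$. Write $f=\phi+\partial w$ as in the definition of tameness. Put $F_t=f_t(s_t,a_t)$ and $m=\ip f{d^\pi}$. By telescoping,
\begin{equation}\label{eq:tele}
\E\Big[\sum_{u\ge t}(\partial w)_u(s_u,a_u)\,\Big|\,h_t,a_t\Big]=w_t(s_t).
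\end{equation}
Hence $Q_t:=\E[\sum_{u\ge t}F_u\,|\,h_t,a_t]$ satisfies $|Q_t|\le2\gamma$, and $|m|\le2\gamma$.

\paragraph{Part (a).} We have $\ip f{Z^\pi(\tau)}=m+M$, where $M=\sum_t\xi_t$ and
\[
\xi_t=\one\{(t,s_t)\in\cU\}\big(\E[\ip fe\,|\,h_t,a_t]-\E[\ip fe\,|\,h_t]\big).
\]
Let $\sigma_t^2=\E[\xi_t^2|h_t]$ and $\Sigma=\sum_t\sigma_t^2$. Each $\xi_t$ is an indicator times an increment of the Doob martingale of $\ip fe$, along the filtration $h_1,(h_1,a_1),h_2,\dots$. By orthogonality of increments,
\begin{equation}\label{eq:second}
m^2+\E[\Sigma]\le\E[\ip fe^2]=\E\sum_t(2F_tQ_t-F_t^2)\le4\gamma\ip{|f|}{d^\pi}.
\end{equation}

The right side of \eqref{eq:tele} does not depend on $a_t$, so $\xi_t$ is unchanged if $f$ is replaced by $\phi$. Since $|\ip\phi e|\le\gamma$, we obtain $|\xi_t|\le2\gamma$ and
\[
\E\Big[\sum_{u\ge t}\sigma_u^2\,\Big|\,h_t\Big]\le\operatorname{Var}(\ip\phi e\,|\,h_t)\le\gamma^2.
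\]
For $j\ge1$ we have $\Sigma^j\le j!\sum_{u_1\le\dots\le u_j}\sigma_{u_1}^2\cdots\sigma_{u_j}^2$. Summing out $u_j,\dots,u_2$ in turn with the last display gives $\E[\Sigma^j]\le j!\,\gamma^{2(j-1)}\E[\Sigma]$. As $4\lambda^2\gamma^2\le1/4$, the exponential series yields
\[
\E\exp(4\lambda^2\Sigma)\le1+\tfrac{16}3\lambda^2\E[\Sigma].
\]
Also $|2\lambda\xi_t|\le1$, and $\exp(y)\le1+y+y^2$ for $|y|\le1$. Therefore $\E[\exp(2\lambda\xi_t)|h_t]\le\exp(4\lambda^2\sigma_t^2)$, and so $\E\exp(2\lambda M-4\lambda^2\Sigma)\le1$. By Cauchy--Schwarz,
\[
\E\exp(\lambda M)\le\big(\E\exp(4\lambda^2\Sigma)\big)^{1/2}\le1+\tfrac83\lambda^2\E[\Sigma].
\]
Finally, $|\lambda m|\le1/2$ and $\frac83\exp(1/2)<5$. Thus $\E\exp(\lambda(m+M))\le1+\lambda m+5\lambda^2(m^2+\E[\Sigma])$, and \eqref{eq:second} completes the proof.

\paragraph{Part (b).} Let $W_0=m$ and $W_t=Q_t-F_t$. Then $W_H=0$ and $W_{t-1}=\E[Q_t|h_{t-1},a_{t-1}]$, so $|W_t|\le2\gamma$. For $|y|\le2\gamma|\lambda|\le1/2$, the derivative of $\log(1+y)-y$ has absolute value at most $4\gamma|\lambda|$. Comparing $y=\lambda Q_t$ with $y=\lambda W_t$ gives
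\[
(1+\lambda W_t)\exp\big(\lambda F_t-4\gamma\lambda^2|F_t|\big)\le1+\lambda Q_t.
\]
Hence $(1+\lambda W_t)\exp\big(\sum_{u\le t}(\lambda F_u-4\gamma\lambda^2|F_u|)\big)$ is a supermartingale. Comparing its expectations at $t=0$ and $t=H$ proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

Round each entry of $V^r$ down to a multiple of $1/H$, and call the result $v$. The Bellman equation gives $0\le V_t^r(s)-\max_aP_tV^r_{t+1}(s,a)\le1$. Rounding changes this difference by at most $1/H$, so $v$ is a full profile. Likewise $\partial v=g^r+r+\eta$ with $|\eta|\le1/H$.

On $\cU$ we have $r=0$, so $G^v=(g^r+\eta)_+$. Off $\cU$ we have $g^r-3\le\partial v-2\le g^r$. Since $g^r\ge0$, both claims follow. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

For each node $I$ of the tree and each attainable pair of endpoint values, fix a \emph{reference}. This is a profile $u$ on $I$ with those endpoint values that minimizes $\ip{G^u}d$. Given a full profile $v$, let $G_I$ be the gap vector of the reference on $I$ whose endpoint values agree with $v$. For $I\in\cI$ with children $I'$ and $I''$, define
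\[
f_I^v=\begin{cases}G_{I'}+G_{I''}&\text{if $I$ is the root,}\\G_{I'}+G_{I''}-G_I&\text{otherwise.}\end{cases}
\]
Two profiles on adjacent intervals that agree at the common endpoint concatenate to a profile, and their gap vectors add.

(a) The vector $f_I^v$ is determined by $v[I]$. The sum over $I\in\cI$ telescopes to the sum of $G_I$ over the leaves. A profile on a leaf consists only of its endpoint values, so this sum is $G^v$.

(b) Any profile $u$ has $\partial u\ge-2$ on its steps, and therefore $|G^u-\partial u|\le2$ there. At the root, $f_I^v=G^u$ for a full profile $u$. Taking $w=u$ shows that it is $2H$-tame.

At any other node, $f_I^v=G^u-G^{u'}$ for two profiles $u,u'$ on $I$ with the same endpoint values. Let $w=u-u'$ on $I$, and let $w=0$ elsewhere. Since $w$ vanishes at both endpoints, $\partial w$ vanishes outside the steps of $I$. So $\phi=f_I^v-\partial w$ is supported on those steps and has entries in $[-4,4]$.

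It remains to bound $w$. The map $y\mapsto\max_aP_ty(\cdot,a)$ is $1$-Lipschitz in the supremum norm. The profile condition for $u$ and $u'$ thus gives $\|w_t\|_\infty\le\|w_{t+1}\|_\infty+4$ on the steps of $I$. By induction from the right endpoint, $\|w_t\|_\infty\le4|I|$.

(c) For $1\le j\le k$, the nodes of depth $j$ and the leaves of smaller depth together partition the steps. Let $v^{(j)}$ be the concatenation of their references. On each of these intervals the restriction of $v$ is a candidate for the reference, so $\ip{G^{v^{(j)}}}d\le\ip{G^v}d$. For each non-root node $I$, the vector $G_I\ge0$ appears in at most two of the vectors $f^v$, and it is a summand of at least one $G^{v^{(j)}}$. The triangle inequality gives $\sum_I|f_I^v|\le2\sum_jG^{v^{(j)}}$. \qed

\subsection{Proof of Lemma~\ref{lem:ent}}

Let $F(\nu)$ be the objective in the definition of $\Phi(x)$. Fix $\nu$, and put $\mu^\theta=(1-\theta)\mu+\theta\nu$ for $\theta\in(0,1)$. For each $I$,
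\[
\mathsf H(\mu_I^\theta)=(1-\theta)\mathsf H(\mu_I)+\theta\mathsf H(\nu_I)+(1-\theta)\mathsf{KL}(\mu_I\|\mu_I^\theta)+\theta\,\mathsf{KL}(\nu_I\|\mu_I^\theta).
\]
Therefore
\[
F(\mu)\ge F(\mu^\theta)\ge(1-\theta)F(\mu)+\theta F(\nu)+\theta\sum_I\alpha_I\mathsf{KL}(\nu_I\|\mu_I^\theta).
\]
Rearrange, divide by $\theta$ and let $\theta\to0$. This gives $F(\nu)\le\Phi(x)-\sum_I\alpha_I\mathsf{KL}(\nu_I\|\mu_I)$. The objective of $\Phi(x+z)$ at $\nu$ is $F(\nu)-\E_{v\sim\nu}\ip{G^v}z$, which is then at most
\[
\Phi(x)+\sum_I\Big(-\E_{v\sim\nu}\ip{f_I^v}z-\alpha_I\mathsf{KL}(\nu_I\|\mu_I)\Big).
\]
Since $f_I^v$ is a function of $v[I]$, the Gibbs variational inequality bounds the $I$-th term by $\alpha_I\log\E_{v\sim\mu}\exp(-\ip{f_I^v}z/\alpha_I)$. Maximizing over $\nu$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:counts}}

Fix $(t,s)$, and put $p=d_t^{\pi^*}(s)$ and $\beta=np$. The numbers of visits to $(t,s)$ in $D_0$, in $\tau^1,\dots,\tau^n$ and in $D_1$ are, respectively,
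\[
m\sim\mathrm{Bin}(4n,p),\qquad m'\sim\mathrm{Bin}(n,p),\qquad m''\sim\mathrm{Bin}(8n,p).
\]
Failure at $(t,s)$ means that $m\ge L$ and that either $m'>m/2$ or $m''<m$.

If $\beta\le L/8$, then $\E[m]\le L/2$, and the Chernoff bound gives $\Pr[m\ge L]\le\exp(-L/6)$. If $\beta>L/8$, note that there is no failure when $3\beta\le m\le5\beta$, $m'\le3\beta/2$ and $m''\ge5\beta$. By the Chernoff bound, each of these four inequalities is violated with probability at most $\exp(-\beta/12)\le\exp(-L/96)$. A union bound over pairs gives $\Pr[B]\le4|\cS|H\exp(-L/96)\le|\cS|/N$.

For the second claim, use $\one\{m<L\}\le L/(m+1)$ together with
\[
\E\Big[\frac p{m+1}\Big]=\frac{1-(1-p)^{4n+1}}{4n+1}\le\frac1{4n},
\]
and sum over $(t,s)$. \qed

\end{document}
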